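\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\card}[1]{\left\vert #1 \right\vert}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\poly}{\mathrm{poly}}
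\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Learning Every (Efficient) Nature\\ Does Not Suffice for Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is multicalibrated if it is calibrated on every subpopulation that a given class of computations can identify. The notion was proposed as a substitute for learning the true probabilities. The standard evidence that it is hard to achieve comes from data that are easy to generate but hard to learn. This work asks whether such data are the only obstacle: if we could learn every efficient data-generating process, could we protect every efficiently-identifiable group?

We show that, relative to an oracle, the answer is no. In our world, one polynomial-time algorithm learns \emph{every} distribution sampled by a small circuit, and so recovers the true probabilities themselves. Yet multicalibration for linear-size circuits, on the uniform population and with constant error, takes exponential time. The lower bound holds against non-uniform learners with query access, even when the outcomes agree with a linear-size circuit on all but an $n^{-c}$ fraction of the population. Here $c$ is any constant chosen in advance.

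The same oracle separates realizable from agnostic learning of general circuits under the uniform distribution, and natural proofs from tolerant natural proofs. Our main tool is a consequence of hypercontractivity: data that are informative about a random function must carry unforgeable evidence of its values on a small random set.
\end{abstract}

\section{Introduction}

Lenders, hospitals and schools rely on learned predictors to estimate the chances of individual outcomes. A predictor that overlooks a qualified subpopulation harms its members, even if the predictions are right on average. H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR} introduced \emph{multicalibration} to rule out such oversights. It asks for calibration on every sufficiently large group in a class $\C$. In its most ambitious form, $\C$ contains all groups that a small circuit can recognize.

Their paper describes two ways to obtain this guarantee efficiently. If the true probabilities $p^*$ are simple enough to learn, then learning them protects all large groups at once. If $p^*$ is arbitrary, then multicalibration is equivalent to weak agnostic learning of $\C$. For general circuits, both routes are blocked by the same example: outcomes given by a pseudorandom function.

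Suppose that this obstacle were removed. Imagine a lender whose algorithm learns $p^*$ whenever applicants and repayments are generated by \emph{some} efficient process, without being told which. Real outcomes need not follow any such process exactly. Can the lender use this algorithm to ensure, at least, that no simple group is mistreated?

\subsection{Overview of our contributions}

We construct a relativized world in which the lender has such an algorithm and multicalibration remains exponentially hard. The hard instances are almost as simple as possible. The population is uniform, and a single oracle gate recognizes a group $S$ containing about half of it. Apart from an inverse-polynomial fraction of exceptions, members of $S$ repay and non-members do not. Still, no efficient algorithm can tell these outcomes from fair coin tosses.

Thus multicalibration has a second source of hardness, which can be present even when no efficient process is hard to learn. It comes from the requirement that the guarantee hold for an \emph{arbitrary} $p^*$. No relativizing argument can remove it. This includes the black-box boosting and simulation arguments on which the theory of multicalibration is built.

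\paragraph{Organization.} Section~\ref{sec:setting} explains why the opposite answer is plausible. Section~\ref{sec:results} states our results, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:techniques} describes the proof.

\subsection{Learning, simulation, and multicalibration}
\label{sec:setting}

\paragraph{High-level setting.} An individual $i\in\X_n=\set{0,1}^n$ is drawn from a population $\D$ and has an outcome $o_i\in\set{0,1}$ with mean $p_i^*$. We call the joint distribution of $(i,o_i)$ a \emph{nature}. A nature has \emph{size} $s$ if a circuit of size $s$ samples it. Small natures include those of PAC learning \cite{Val} and of probabilistic concepts \cite{KS} over samplable populations. They also include processes with hidden variables.

\paragraph{Why one might expect a reduction.} The first theorem of \cite{HKRR}, following the regularity lemma of \cite{TTV}, says that every $p^*$ has a small multicalibrated predictor. In other words, to a fixed class of bounded tests, every $p^*$ looks like an efficiently computable one. A polynomial-time learner is itself a bounded test. One might therefore hope that a learner for all efficient natures, suitably used, would find a multicalibrated predictor. There is statistical support for this hope as well: if running time is ignored, realizable learning implies agnostic learning, even for a fixed population \cite{BI,HKLM}.

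\paragraph{The difficulty.} This argument is circular. The circuit that simulates $p^*$ is larger than the learner it fools. Learning that circuit calls for a larger learner, which calls for a larger simulator, and so on. Our construction shows that this regress can continue all the way to exponential size.

\subsection{Our Results}
\label{sec:results}

In the statements below, all circuits and algorithms have access to the same oracle. This includes the natures being learned.

\begin{result}
\label{result:main}
For every integer $c\ge1$, there is an oracle relative to which both of the following hold.
\begin{enumerate}[(a)]
\item Given samples from any nature of size $s$, one can learn a predictor $x$ with $\E_{i\sim\D}\card{x_i-p_i^*}\le\eps$ in time $\poly(s,1/\eps)$. For $\eps=\alpha^2\gamma$, this predictor is $\alpha$-calibrated on every set of mass at least $\gamma$.
\item Let $\C_n$ consist of the subsets of $\X_n$ that have density at least $1/3$ and are recognized by circuits of size $\kappa n$, for a suitable constant $\kappa$. Learning a $\frac15$-multicalibrated predictor on $\C_n$ over the uniform population requires time $2^{\Omega(n)}$. This holds for all large $n$, for non-uniform learners that may query $p^*$, and under the promise that $p^*$ is Boolean and agrees with the indicator of a set in $\C_n$ on all but an $n^{-c}$ fraction of $\X_n$.
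\end{enumerate}
\end{result}

Neither the $n^{-c}$ nor the $2^{\Omega(n)}$ can be improved beyond the constants in the exponents; see Section~\ref{sec:limits}. We derive Theorem~\ref{result:main} from a stronger pair of statements.

\begin{result}[Informal]
\label{result:strong}
Relative to the same oracle:
\begin{enumerate}[(a)]
\item Every efficiently samplable distribution can be learned in total variation distance in polynomial time.
\item There is a family of functions on $\X_n$, each within distance $n^{-c}$ of a linear-size circuit, that is pseudorandom against circuits of size $2^{n/100}$.
\end{enumerate}
\end{result}

Part (b) has a direct meaning for auditing. The hard data are indistinguishable from the efficient nature $p^*\equiv1/2$. So the learner not only misses the qualified group; no efficient goodness-of-fit test can warn that its assumption about nature has failed.

The theorem also separates some basic notions of learning theory.

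\begin{result}
\label{result:consequences}
Relative to the same oracle:
\begin{enumerate}[(a)]
\item Polynomial-size circuits are PAC learnable in polynomial time under the uniform distribution, and under every efficiently samplable distribution. Yet weak agnostic learning of linear-size circuits under the uniform distribution requires time $2^{\Omega(n)}$, even with membership queries and when the best circuit has error at most $n^{-c}$.
\item There is a distribution within total variation distance $n^{-c}$ of uniform under which noise-free PAC learning of linear-size circuits requires time $2^{\Omega(n)}$.
\item There is a natural property useful against circuits of size $2^{\Omega(\ell)}$ on $\ell$ inputs. Yet no natural property rejects every function that is $\ell^{-c}$-close to a circuit of size $\ell^3$.
\end{enumerate}
\end{result}

We stress that these are oracle results, and they leave room for a non-relativizing reduction. An unrelativized separation is out of reach: it would show both that one-way functions do not exist and that $\mathsf{NP}\not\subseteq\mathsf{P}/\poly$.

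\subsection{Related work}
\label{sec:related}

\paragraph{Multicalibration and agnostic learning.} The equivalence between multicalibration and weak agnostic learning \cite{KSS} is due to \cite{HKRR}. Casacuberta et al.~\cite{CGKRST} recently proved such an equivalence for multiaccuracy, over any fixed population. For restricted classes, agnostic learning has long been believed harder than realizable learning; parities with random noise are the standard example. But noisy parities form an efficient nature, so that example disappears once all efficient natures can be learned.

\paragraph{Learning from average-case easiness.} Impagliazzo and Levin \cite{IL} and Hirahara and Nanashima \cite{HN23} obtain average-case learners from the absence of one-way functions. Hirahara and Nanashima \cite{HN21} obtain worst-case agnostic learners over samplable distributions from errorless average-case algorithms for $\mathsf{NP}$. Recent work in this line also considers agnostic learning over restricted classes of joint distributions \cite{GNO}. Our results show that assuming the \emph{labels} to be efficiently samplable can change the complexity of agnostic learning from exponential to polynomial.

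\paragraph{Natural proofs.} Carmosino, Impagliazzo, Kabanets and Kolokolova showed that natural properties \cite{RR} yield learners \cite{CIKK16}. They obtained agnostic learners from \emph{tolerant} natural properties, which also reject functions close to small circuits \cite{CIKK17}. By Theorem~\ref{result:consequences}, no relativizing proof can drop the tolerance hypothesis.

\paragraph{Oracle separations.} The closest earlier work is by Xiao. He gave an oracle relative to which PAC learning is hard but auxiliary-input one-way functions do not exist \cite{Xiao09}. He also showed that distribution learning \cite{KMRRSS} is at least as hard as PAC learning over samplable distributions, and studied the limits of that implication \cite{Xiao10}. Blanc et al.~\cite{BKLST} separate samplable from unrestricted populations for specially constructed classes. We therefore do not claim that the gap between samplable and unrestricted populations is new. To our knowledge, what is new is a separation for general circuits \emph{on the uniform population}. There the learner cannot ignore the hard inputs, since they are almost all of the inputs. Oracles built in levels, so that they can help with computations that call the oracle, appear in \cite{Imp11,HN21,RS}; Ren and Santhanam \cite{RS} separate several variants of circuit minimization.

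\subsection{Our Techniques}
\label{sec:techniques}

\paragraph{Groups behind passwords.} We start with a random function $F:\X_n\to\set{0,1}$, which the oracle evaluates only when given a random $n$-bit key. A small circuit can contain the key, but an algorithm cannot guess it. We also mark a small random set of individuals as \emph{sentinels}. The hard outcomes agree with $F$ away from the sentinels and are independent coins on them.

We then add a learning oracle. It must use $F$ when its input comes from an efficient nature that depends on $F$. It must not use $F$ on any input that can be prepared from the hard outcomes.

\paragraph{Asking for evidence.} A first idea is to check the labels of the sentinels in the sample. But a nature can hash and combine values of $F$ in arbitrary ways, so there may be no labels to check. Instead, the oracle runs a resampling test. It redraws $F$ on the sentinels, and asks how often the redrawn function explains the sample as well as the real one does. It uses $F$ only if this probability is exponentially small. Someone who does not know $F$ on the sentinels almost never passes, however the sample was made.

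\paragraph{Why efficient natures pass.} Our main lemma gives a dichotomy for \emph{every} process that turns $F$ into data without knowing the sentinels. Either the data pass the test, or $F$ can be replaced by a random function at a bounded cost in log-likelihood. The bound does not grow with the amount of data, so a long enough sample makes the cost negligible. In both cases the oracle can learn. The proof uses small-set expansion of the noisy hypercube.

\paragraph{Levels and locality.} A nature may itself call the learning oracle and so discover sentinels. We therefore use fresh sentinels for each circuit size, with summable densities. To defeat non-uniform learners, we plant exponentially many functions. A locality lemma shows that a bounded computation depends on only a few of them. We use this lemma for both the upper and the lower bound.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:oracle} constructs the oracle. Section~\ref{sec:learn} proves part (a) of Theorems~\ref{result:main} and~\ref{result:strong}, and Section~\ref{sec:hard} proves part (b). Section~\ref{sec:consequences} proves Theorem~\ref{result:consequences}.

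\section{Preliminaries}
\label{sec:prelim}

\paragraph{Predictors.} A predictor is a map $x:\X_n\to[0,1]$. We write $\norm{x-p^*}_1=\E_{i\sim\D}\card{x_i-p^*_i}$, and $\TV$ for total variation distance. A distribution conditioned on an event of probability zero is taken to be uniform.

\subsection{Calibration}

\begin{definition}[\cite{HKRR}]
A predictor $x$ is \emph{$\alpha$-accurate in expectation} on $S\subseteq\X_n$ if $\card{\E[x_i-p_i^*\mid i\in S]}\le\alpha$. It is \emph{$\alpha$-calibrated} on $S$ if there is $S'\subseteq S$ with $\D(S')\ge(1-\alpha)\D(S)$ such that $x$ is $\alpha$-accurate in expectation on each set $\set{i\in S':x_i=v}$ of positive mass. It is \emph{$\alpha$-multicalibrated} on $\C$ if it is $\alpha$-calibrated on each $S\in\C$.
\end{definition}

We use the following claim to pass between calibration and $\ell_1$ error.

\begin{claim}
\label{claim:cal}
\begin{enumerate}[(i)]
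\item If $\norm{x-p^*}_1\le\alpha^2\gamma$, then $x$ is $\alpha$-calibrated on every $S$ with $\D(S)\ge\gamma$.
\item Suppose $p^*$ is Boolean and $\norm{p^*-\one_S}_1\le\eta$. If $x$ is $\alpha$-calibrated on $S$ and on its complement, then $\norm{x-p^*}_1\le2\alpha+2\eta$.
\end{enumerate}
\end{claim}
\begin{proof}
For (i), discard the individuals with $\card{x_i-p_i^*}>\alpha$. By Markov's inequality they have mass at most $\alpha\gamma$.

For (ii), $\alpha$-calibration implies $2\alpha$-accuracy in expectation, since $S'$ and $S\setminus S'$ each contribute at most $\alpha$. Hence
\[
\norm{x-p^*}_1=\E[(2p^*-1)(p^*-x)]\le\E[(2\cdot\one_S-1)(p^*-x)]+2\eta\le2\alpha+2\eta.\qedhere
\]
\end{proof}

\subsection{Learning model}

An oracle is a Boolean function on strings. Circuits have constants, Boolean gates of fan-in two, and oracle gates of any fan-in. The \emph{size} of a circuit counts its inputs, outputs, gates and wires. Thus a circuit of size $s$ makes at most $s$ queries, each of length at most $s$. For large $s$, there are at most $2^{s^2}$ circuits of size at most $s$. An oracle algorithm with advice can be simulated by oracle circuits with polynomial overhead, so we prove our lower bounds for circuits.

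A \emph{sampler} is an oracle circuit run on uniformly random bits. A \emph{next-bit model} is an oracle circuit that maps each prefix to the probability that the next bit is $1$; it defines a distribution on strings of a given length. Learners output their predictors and models as oracle circuits, and succeed with probability at least $2/3$ unless stated otherwise.

Let $Q$ be a distribution on sequences of length $m$, and let $\sigma=(z_1,\ldots,z_m)$. Write $Q_t$ for the law under $Q$ of the $t$-th entry, given that the earlier entries are $z_1,\ldots,z_{t-1}$. We define
\[
\avg(Q,\sigma)=\frac1m\sum_{t=1}^mQ_t .
\]
This is a standard way to turn a Bayesian mixture into a density estimate \cite{YB}.

\subsection{Small-set expansion}

Besides elementary probabilistic inequalities, we use one published result.

\begin{theorem}[{\cite[Section 9.5]{OD}}]
\label{thm:sse}
Let $\X$ be finite, and let $F$ be uniform in $\set{0,1}^{\X}$. Obtain $F'$ from $F$ by replacing each coordinate, independently with probability $\delta$, by a fresh uniform bit. If $E\subseteq\set{0,1}^{\X}$ has uniform measure $\mu$, then
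\[
\Pr[F\in E\text{ and }F'\in E]\le\mu^{2/(2-\delta)}\le\mu^{1+\delta/2}.
\]
\end{theorem}

\section{The oracle}
\label{sec:oracle}

Fix $c\ge1$. We construct the oracle at random, and show that it has each required property with probability $1$. It has one \emph{level} for each integer $s\ge s_0$, where $s_0$ is a large constant depending on $c$. The parameters of level $s$ are
\begin{equation}
\label{eq:params}
r=s^{c+3},\qquad m=s^{3c+11},\qquad\delta=\tfrac14s^{-c-1}.
\end{equation}

\subsection{Secrets and sentinels}

\paragraph{Secrets.} For $n\ge1$, let $I_n=\set{n}\times\set{1,\ldots,\lceil2^{n/10}\rceil}$, and write $\card a=n$ for $a\in I_n$. Let $I=\bigcup_nI_n$ and $J_s=\bigcup_{n\le s}I_n$. For each $a\in I$, draw a uniform key $k_a\in\set{0,1}^{\card a}$ and a uniform function $F_a:\X_{\card a}\to\set{0,1}$. We call $(k_a,F_a)$ a \emph{secret}, and $\omega=(k_a,F_a)_{a\in I}$ a \emph{world}.

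\paragraph{Sentinels.} For each level $s$ and each $n\le s$, let $B_{n,s}\subseteq\X_n$ contain each individual with the probability $\delta$ of level $s$. Let $B_n=\bigcup_sB_{n,s}$. All of the above choices are independent. Each individual lies in $B_n$ independently, with probability at most
\begin{equation}
\label{eq:density}
\sum_{s\ge n}\tfrac14s^{-c-1}\le\tfrac12n^{-c}.
\end{equation}

\subsection{The learning oracle}

Fix the sentinels. For every world $\omega$ and every $T\subseteq I$, we define an oracle $\A[\omega,T]$ that uses only the secrets indexed by $T$. For the world drawn above we write $\A[T]$, and our final oracle is $\A=\A[I]$.

The definition is by induction on levels. A query to level $s$ will have length greater than $s$. So a circuit of size $s$ can reach only lower levels, and its behavior is already defined, for all $\omega$ and $T$, when we come to define level $s$.

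Let $\G_s$ be the set of samplers of size at most $s$, with outputs padded by zeros to length $s$. Let $\U_s$ be the family of subsets of $J_s$ of size at most $r$. Since $\card{J_s}<2^s$,
\[
\card{\G_s}\le2^{s^2}\qquad\text{and}\qquad\card{\U_s}\le2^{sr}.
\]

\paragraph{Likelihoods.} For $U\in\U_s$, let $Q_U$ be the distribution on $(\set{0,1}^s)^m$ of the output of the following experiment.
\begin{enumerate}
\item Draw a fresh world $\omega'$, conditioned on having the functions $F_a$ for $a\in U$. All keys are fresh.
\item Draw $g'\in\G_s$ and $V'\in\U_s$ uniformly.
\item Output $m$ independent samples from $g'$, run with the oracle $\A[\omega',V']$.
\end{enumerate}
Two properties are immediate. First, $Q_U$ is determined by $(F_a)_{a\in U}$ and the sentinels of levels below $s$. Second, for $a\in U$, averaging $Q_U$ over a uniform $F_a$ gives $Q_{U\setminus\set a}$.

\paragraph{Certificates.} The next definition is a conditional randomization test, in the sense of \cite{CFJL}, with the likelihood as its statistic.

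\begin{definition}
\label{def:cert}
Let $a\in U\in\U_s$ and $\sigma\in(\set{0,1}^s)^m$. Let $Q'_U$ be defined as $Q_U$ is, after redrawing the values of $F_a$ on $B_{\card a,s}$ uniformly at random. Put
\[
\pi_{U,a}(\sigma)=\Pr\left[Q'_U(\sigma)\ge Q_U(\sigma)\right],
\]
where the probability is over the redrawn values only. We say that $\sigma$ \emph{certifies} $U$ if $\pi_{U,a}(\sigma)\le2^{-2sr}$ for every $a\in U$.
\end{definition}

Every $\sigma$ certifies the empty set, so the selection below is always possible.

\medskip
\noindent{\bf The oracle $\A[\omega,T]$}

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{itemize}
\item \emph{Group query} $(a,k,i)$, where $a\in I$ and $k,i\in\set{0,1}^{\card a}$:\\
$\circ$~If $a\in T$ and $k=k_a$, answer $F_a(i)$. Otherwise answer $0$.
\item \emph{Learning query} $(s,\sigma,y,j)$, where $\sigma\in(\set{0,1}^s)^m$, $y$ is a string of length less than $s$, and $0\le j\le s$:\\
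$\circ$~Among the sets $U\in\U_s$ with $U\subseteq T$ that $\sigma$ certifies, select the one maximizing $Q_U(\sigma)$. Break ties by a fixed order on $\U_s$.\\
$\circ$~Let $v$ be the probability under $\avg(Q_U,\sigma)$ that the next bit is $1$, given the prefix $y$.\\
$\circ$~Answer the $j$-th bit of $\lfloor2^sv\rfloor$.
\item Answer $0$ to every other string.
\end{itemize}}}
\medskip

The group $S_a=F_a^{-1}(1)$, for $a\in I_n$, is recognized by one group query with $a$ and $k_a$ hard-wired. We fix $\kappa$ so that $S_a$ and its complement have circuits of size $\kappa n$.

\subsection{Bounded computations depend on few secrets}

Say that a group query $(a,k,i)$ \emph{opens} the set $\set a$ if $k=k_a$. Say that a learning query $(s,\sigma,y,j)$ \emph{opens} $U\in\U_s$ if $\sigma$ certifies $U$.

\begin{claim}
\label{claim:open}
\begin{enumerate}[(i)]
\item Whether a given query opens $U$ is determined by the sentinels and the secrets indexed by $U$.
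\item If a query of length at most $\lambda$ opens $U$, then $U\subseteq J_\lambda$ and $\card U\le\lambda$.
\item If $\A[T]$ and $\A$ answer a query differently, then the query opens some $U\not\subseteq T$.
\end{enumerate}
\end{claim}
\begin{proof}
Part (i) follows from the definitions. Parts (ii) and (iii) are clear for group queries. A learning query of level $s$ has length at least $sm\ge\max\set{s,r}$, which gives (ii). For (iii), consider the set that $\A$ selects. If it is contained in $T$, then $\A[T]$ selects it too, and the answers agree.
\end{proof}

Call the following data \emph{public}: all sentinel sets, and the values $F_a(i)$ for all $a\in I$ and $i\notin B_{\card a}$. What remains of secret $a$ is its key and the restriction of $F_a$ to $B_{\card a}$. We call this its \emph{hidden part}. Given the public data, the hidden parts are independent and uniform.

\begin{lemma}[Locality]
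\label{lem:local}
Consider an oracle procedure that may depend arbitrarily on the public data and on independent randomness. Suppose that, with any oracle, it makes at most $q$ queries, each of length at most $\lambda$. Let $T_0\subseteq I$ be a fixed set containing every $a$ with $2^{\card a}<2q$, and let $t\ge1$ be an integer.

With probability at least $1-2^{-t}$, there is a set $W\subseteq J_\lambda$ with $\card W\le t\lambda$ such that the procedure has the same run with $\A[T_0\cup W]$ as with $\A$.
\end{lemma}
\begin{proof}
Condition on the public data, the procedure's randomness, and the secrets indexed by $T_0$.

We first consider a single query. Fix $T\supseteq T_0$, condition also on the secrets indexed by $T$, and fix any query. We claim that
\begin{equation}
\label{eq:onequery}
\sum_{U\not\subseteq T}\Pr[\text{the query opens }U]\le\frac1{2q}.
\end{equation}
For a group query with $a\in T$, the sum is zero. If $a\notin T$, it is $2^{-\card a}\le1/(2q)$.

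For a learning query of level $s$, fix $U\in\U_s$ and $a\in U\setminus T$. Condition on everything except the values of $F_a$ on $B_{\card a,s}$. These values are hidden, so they are still uniform. Then $Q_U(\sigma)$ and $Q'_U(\sigma)$ are independent and identically distributed, and hence $\Pr[\pi_{U,a}(\sigma)\le\eta]\le\eta$ for every $\eta$. Each term of the sum is therefore at most $2^{-2sr}$, and the sum is at most $2^{-sr}\le2^{-s}$. If there are any terms at all, then some $a\notin T_0$ has $\card a\le s$, so $2^{-s}\le1/(2q)$. This proves \eqref{eq:onequery}.

A \emph{chain} of length $l$ is a sequence $(j_1,U_1),\ldots,(j_l,U_l)$ with $1\le j_h\le q$, $U_h\subseteq J_\lambda$, and
\[
U_h\not\subseteq T_{h-1},\qquad\text{where }T_h=T_0\cup U_1\cup\cdots\cup U_h.
\]
The chain is \emph{realized} if, for each $h$, the $j_h$-th query in the run with $\A[T_{h-1}]$ opens $U_h$.

Fix a chain of length $l$. By Claim~\ref{claim:open}(i), the secrets indexed by $T_l$ determine whether it is realized. They also determine the run with $\A[T_l]$. Given these secrets, \eqref{eq:onequery} shows that the expected number of realized one-step extensions is at most $q\cdot\frac1{2q}=\frac12$. By induction, the expected number of realized chains of length $t$ is at most $2^{-t}$.

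So with probability at least $1-2^{-t}$, a longest realized chain has length $l<t$. The runs with $\A[T_l]$ and $\A$ then agree. Otherwise, the first query on which the answers differ would extend the chain, by Claim~\ref{claim:open}(iii). Take $W=U_1\cup\cdots\cup U_l$ and apply Claim~\ref{claim:open}(ii).
\end{proof}

\section{Learning every efficient nature}
\label{sec:learn}

In this section, we show that the demand for certificates does not prevent the oracle from learning.

\begin{theorem}[Formal statement of Theorem~\ref{result:strong}(a)]
\label{thm:learn}
With probability $1$ over $\A$, there is an algorithm with the following guarantee. It receives $s,\eps,\xi$ and samples from a distribution $P$ generated by an unknown $\A$-sampler of size at most $s$. It runs in time $\poly(s,1/\eps,\log(1/\xi))$. With probability at least $1-\xi$, it outputs a next-bit model whose distribution is within total variation distance $\eps$ of $P$.
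\end{theorem}

The proof rests on two lemmas. The first is the dichotomy from Section~\ref{sec:techniques}. It says that when the resampling test fails, forgetting the function is unlikely to cost much likelihood. The bound depends neither on the size of the domain nor on the length of the data.

\begin{lemma}
\label{lem:dichotomy}
Let $\X$ be finite. For each $F\in\set{0,1}^{\X}$, let $Q^F$ be a distribution on a common finite set, and let $\bar Q$ be the average of these distributions. Draw $F$ uniformly and $\sigma\sim Q^F$. Independently, let $B\subseteq\X$ contain each point independently with probability $\delta$. Let $F'$ be $F$ redrawn on $B$, and put
\[
\pi=\Pr\left[Q^{F'}(\sigma)\ge Q^F(\sigma)\;\middle|\;F,B,\sigma\right].
\]
Then for all $\eta,\theta\in(0,1)$,
\[
\Pr\left[\pi>\eta\ \text{ and }\ \bar Q(\sigma)<\theta\,Q^F(\sigma)\right]\le\frac{\theta^{\delta/2}}{\eta}.
\]
\end{lemma}

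The second lemma turns likelihood into accuracy. It is a standard Hellinger argument (cf.~\cite{Zhang}), and we include a proof for completeness.

\begin{lemma}
\label{lem:accuracy}
Let $P$ be a distribution on a finite set $Z$, let $Q$ be any distribution on $Z^m$, and let $\sigma\sim P^m$. For all $\Lambda,\eps>0$,
\[
\Pr\left[Q(\sigma)\ge\Lambda P^m(\sigma)\ \text{ and }\ \TV(\avg(Q,\sigma),P)>\eps\right]\le\Lambda^{-1/2}e^{-m\eps^2/2}.
\]
\end{lemma}

We first derive the theorem from the lemmas.

\begin{proofof}{Theorem~\ref{thm:learn}}
Fix a large $s$ and a sampler $g\in\G_s$. Draw the oracle, and draw coins for $m$ independent runs of $g$. Let $\sigma$ be the resulting sample when $g$ uses $\A$. For $V\in\U_s$, let $\sigma_V$ be the sample obtained from the same coins when $g$ uses $\A[V]$. Let $P$ and $P_V$ be the corresponding laws of one output, given the world and the sentinels. Set
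\[
\theta=2^{-16sr/\delta}=2^{-64s^{2c+5}},\qquad\text{so that}\qquad\theta^{\delta/2}=2^{-8sr}.
\]
We show that four events are very likely, over both the oracle and the coins.

\medskip\noindent\emph{Event 1: $\sigma=\sigma_V$ for some $V\in\U_s$.}
Apply Lemma~\ref{lem:local} to the $m$ runs together, with $q=ms$, $\lambda=s$, $t=2s^2$, and $T_0=\set{a:2^{\card a}<2ms}$. For large $s$, we have $T_0\subseteq J_s$ and
\[
\card{T_0}\le\log_2(2ms)\cdot\lceil(2ms)^{1/10}\rceil\le s^{c+2}.
\]
The set $V=T_0\cup W$ thus has at most $s^{c+2}+2s^3\le r$ elements. Event 1 fails with probability at most $2^{-2s^2}$.

\medskip\noindent\emph{Event 2: $Q_V(\sigma_V)\ge\theta P^m(\sigma_V)$ for all $V\in\U_s$.}
Condition on the world and the sentinels. With probability at least $2^{-s^2-2sr}$, the experiment defining $Q_V$ draws $g'=g$, $V'=V$, and the true keys for all indices in $V$. Hence $P_V^m\le2^{s^2+2sr}Q_V$ pointwise. The set of sequences on which $Q_V<\theta P^m$ has $Q_V$-probability at most $\theta$. A union bound over $V$ shows that Event 2 fails with probability at most $2^{s^2+3sr}\theta\le2^{-sr}$.

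\medskip\noindent\emph{Event 3: for all $U,V\in\U_s$ and $a\in U$,}
\begin{equation}
\label{eq:drop}
\pi_{U,a}(\sigma_V)>2^{-2sr}\quad\Longrightarrow\quad Q_{U\setminus\set a}(\sigma_V)\ge\theta\,Q_U(\sigma_V).
\end{equation}
Fix $U$ and $a$. Let $\sigma'$ be generated as $\sigma_V$ is, but with a uniformly random pair $(g',V')\in\G_s\times\U_s$ in place of $(g,V)$. Condition on the sentinels of levels below $s$, and on $F_b$ for $b\in U\setminus\set a$. Then $F_a$ is uniform, and the law of $\sigma'$ given $F_a$ is exactly $Q_U$. Moreover, $B_{\card a,s}$ is independent of $(F_a,\sigma')$, because $g'$ cannot reach level $s$ or above.

Lemma~\ref{lem:dichotomy} therefore applies, with $\bar Q=Q_{U\setminus\set a}$. It shows that \eqref{eq:drop}, with $\sigma'$ in place of $\sigma_V$, fails with probability at most $2^{2sr}\cdot2^{-8sr}$. Conditioning on $(g',V')=(g,V)$ increases this by a factor of at most $2^{s^2+sr}$. There are at most $2^{2sr+s}$ triples $(U,V,a)$. So Event 3 fails with probability at most $2^{-3sr+s^2+s}\le2^{-sr}$.

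\medskip\noindent\emph{Event 4: for all $U\in\U_s$,}
\[
Q_U(\sigma)\ge\theta^{r+1}P^m(\sigma)\quad\Longrightarrow\quad\TV(\avg(Q_U,\sigma),P)\le1/s.
\]
Given the world and the sentinels, each $Q_U$ is fixed and $\sigma\sim P^m$. By Lemma~\ref{lem:accuracy} and \eqref{eq:params}, Event 4 fails with probability at most
\[
2^{sr}\,\theta^{-(r+1)/2}\,e^{-m/(2s^2)}\le2^{sr+64s^{3c+8}}\,e^{-s^{3c+9}/2}\le2^{-sr}.
\]

\medskip
Suppose that all four events hold. Start from the set $U=V$ given by Event 1. While $\sigma$ does not certify $U$, remove an element $a$ with $\pi_{U,a}(\sigma)>2^{-2sr}$. After at most $r$ removals we reach a certified set. By Events 2 and 3, it satisfies $Q_U(\sigma)\ge\theta^{r+1}P^m(\sigma)$. The set $\hat U$ selected by $\A$ has at least this likelihood. By Event 4,
\begin{equation}
\label{eq:good}
\TV(\avg(Q_{\hat U},\sigma),P)\le1/s.
\end{equation}

Thus \eqref{eq:good} fails with probability at most $2^{1-2s^2}$. Call the draw of the oracle \emph{bad for $g$} if, given that draw, \eqref{eq:good} fails with probability more than $2^{-s}$. By Markov's inequality and a union bound, the draw is bad for some $g\in\G_s$ with probability at most $2^{1+s-s^2}$. By the Borel--Cantelli lemma, almost surely there is a constant $s_1\ge s_0$ such that this happens for no $s\ge s_1$.

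The algorithm first increases $s$, if necessary, to at least $\max\set{s_1,2/\eps,\log_2(1/\xi)}$. It draws $m$ samples and pads them to obtain $\sigma$. It outputs the circuit that has $\sigma$ hard-wired and reads next-bit probabilities from learning queries. Rounding these probabilities changes the distribution by at most $s2^{-s}\le1/s$ in total variation, and discarding the padding does not increase the distance. The total error is at most $2/s\le\eps$.
\end{proofof}

\begin{proofof}{Theorem~\ref{result:main}(a)}
Apply Theorem~\ref{thm:learn} to the nature $P$, with the outcome as the last bit and with error $\eps/2$. Let $\hat P$ be the learned distribution, and let $x_i$ be the model's probability that the prefix $i$ is followed by $1$. Let $P'$ draw $i\sim\D$ and then an outcome with mean $x_i$.

The distributions $P'$ and $\hat P$ differ only in their marginals on $i$, so $\TV(P',\hat P)\le\eps/2$. Hence $\norm{x-p^*}_1=\TV(P',P)\le\eps$. The calibration statement is Claim~\ref{claim:cal}(i).
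\end{proofof}

It remains to prove the two lemmas.

\begin{proofof}{Lemma~\ref{lem:dichotomy}}
For each possible value of $\sigma$, define
\[
\phi_\sigma(F)=Q^F(\sigma)\cdot\one\left[\bar Q(\sigma)<\theta\,Q^F(\sigma)\right].
\]
By Markov's inequality, the support of $\phi_\sigma$ has uniform measure at most $\theta$. If $\phi_\sigma(F)>0$ and $Q^{F'}(\sigma)\ge Q^F(\sigma)$, then $\phi_\sigma(F')\ge\phi_\sigma(F)$. Therefore
\begin{align*}
\E\left[\pi\cdot\one[\bar Q(\sigma)<\theta Q^F(\sigma)]\right]
&=\sum_\sigma\E_{F,F'}\left[\phi_\sigma(F)\cdot\one[Q^{F'}(\sigma)\ge Q^F(\sigma)]\right]\\
&\le\sum_\sigma\E_{F,F'}\left[\min\set{\phi_\sigma(F),\phi_\sigma(F')}\right]\\
&=\sum_\sigma\int_0^\infty\Pr\left[\phi_\sigma(F)>u\text{ and }\phi_\sigma(F')>u\right]du.
\end{align*}
On the right we have averaged over $B$, so $(F,F')$ is distributed as in Theorem~\ref{thm:sse}. Each set $\set{\phi_\sigma>u}$ has measure at most $\theta$. So the last expression is at most
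\[
\theta^{\delta/2}\sum_\sigma\int_0^\infty\Pr[\phi_\sigma(F)>u]\,du
=\theta^{\delta/2}\sum_\sigma\E_F[\phi_\sigma(F)]
\le\theta^{\delta/2}\sum_\sigma\bar Q(\sigma)=\theta^{\delta/2}.
\]
The lemma follows from Markov's inequality.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:accuracy}}
Write $\sigma=(z_1,\ldots,z_m)$ and $d_t=\TV(Q_t,P)$. Both $Q_t$ and $d_t$ are determined by $z_1,\ldots,z_{t-1}$. By the Cauchy--Schwarz inequality,
\[
\sum_z\sqrt{Q_t(z)P(z)}\le\sqrt{\sum_z\min\set{Q_t(z),P(z)}\cdot\sum_z\max\set{Q_t(z),P(z)}}=\sqrt{1-d_t^2}\le e^{-d_t^2/2}.
\]
Taking conditional expectations one entry at a time, we see that
\[
Y=\prod_{t=1}^m\sqrt{\frac{Q_t(z_t)}{P(z_t)}}\;e^{d_t^2/2}
\]
has expectation at most $1$. On the event in the lemma, convexity gives $\frac1m\sum_td_t>\eps$, so $\sum_td_t^2>m\eps^2$. Hence $Y\ge\Lambda^{1/2}e^{m\eps^2/2}$ on that event, and Markov's inequality completes the proof.
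\end{proofof}

\section{The hardness of multicalibration}
\label{sec:hard}

We now define the hard outcomes. For $a\in I_n$, let $f_a:\X_n\to\set{0,1}$ agree with $F_a$ outside $B_n$ and take fresh uniform values on $B_n$. The functions $f_a$ are determined by the public data and independent randomness, so Lemma~\ref{lem:local} applies to procedures that use them.

\subsection{Pseudorandom functions next to small circuits}

For $\ell=\lceil\sqrt n\rceil$, let $Y_n$ be the subcube of $\X_n$ on which the last $n-\ell$ bits are zero. We will need it only in Section~\ref{sec:consequences}.

\begin{theorem}[Formal statement of Theorem~\ref{result:strong}(b)]
\label{thm:prf}
With probability $1$, the following hold for all large $n$.
\begin{enumerate}[(i)]
\item The set $B_n$ has density at most $n^{-c}$ in both $\X_n$ and $Y_n$. Every $S_a$ with $a\in I_n$ has density between $1/3$ and $2/3$.
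\item For every circuit $D$ of size at most $2^{n/100}$, with gates for $\A$, for membership in $B_n$, and for a function on $\X_n$,
\[
\card{\Pr_{a\sim I_n}\left[D^{\A,B_n,f_a}=1\right]-\Pr_f\left[D^{\A,B_n,f}=1\right]}\le2^{-n/100},
\]
where $f:\X_n\to\set{0,1}$ is uniformly random.
\end{enumerate}
\end{theorem}

Note that the distinguisher is even told which individuals may be exceptions. To allow a union bound over circuits, we run it on all of the $f_a$ together, a standard way of handling non-uniformity.

\begin{proof}
Part (i) follows from \eqref{eq:density}, Chernoff bounds, and the Borel--Cantelli lemma.

For (ii), let $\lambda=\lceil2^{n/100}\rceil$ and $M=\card{I_n}$. For large $n$, we have $M\ge\lambda^9$ and $4M\lambda\le2^n$. Fix a circuit $D$ of size at most $\lambda$, and omit $B_n$ from the notation. Draw further independent uniform functions $f'_a$ for $a\in I_n$. For $T\subseteq I$, define
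\[
\Delta(T)=\frac1M\sum_{a\in I_n}\left(D^{\A[T],f_a}-D^{\A[T],f'_a}\right).
\]

Computing this sum takes at most $q=2M\lambda$ queries to $\A[T]$, each of length at most $\lambda$. Since $2^n\ge2q$, we may apply Lemma~\ref{lem:local} with $T_0=I\setminus I_n$ and $t=2\lambda^2$. Except with probability $2^{-2\lambda^2}$,
\begin{equation}
\label{eq:reduce}
\Delta(I)=\Delta(T_0\cup W)\quad\text{for some }W\subseteq I_n\text{ with }\card W\le2\lambda^3.
\end{equation}

Now fix any set $W\subseteq I_n$ of size at most $2\lambda^3$. Condition on the sentinels and on the secrets indexed by $T_0\cup W$, which together determine $\A[T_0\cup W]$. The functions $f_a$ and $f'_a$ for $a\in I_n\setminus W$ remain independent and uniform. So the corresponding terms of $\Delta(T_0\cup W)$ are independent, have mean zero, and lie in $[-1,1]$. The terms with $a\in W$ contribute at most $2\lambda^3/M\le1/(3\lambda)$. By Hoeffding's inequality,
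\[
\Pr\left[\card{\Delta(T_0\cup W)}>\frac2{3\lambda}\right]\le2e^{-M/(18\lambda^2)}\le2e^{-\lambda^7/18}.
\]
There are at most $2^{2n\lambda^3}$ choices of $W$.

Finally, condition on the whole world and the sentinels. By Hoeffding's inequality again, $\frac1M\sum_aD^{\A,f'_a}$ is within $1/(3\lambda)$ of $\Pr_f[D^{\A,f}=1]$, except with probability $2e^{-\lambda^7/18}$.

Combining these bounds with \eqref{eq:reduce}, the advantage of $D$ exceeds $1/\lambda$ with probability at most
\[
2^{-2\lambda^2}+\left(2^{2n\lambda^3}+1\right)\cdot2e^{-\lambda^7/18}\le2^{1-2\lambda^2}.
\]
A union bound over the at most $2^{\lambda^2}$ circuits, followed by the Borel--Cantelli lemma, proves (ii).
\end{proof}

\subsection{From pseudorandomness to multicalibration}

From now on, fix a draw for which Theorems~\ref{thm:learn} and~\ref{thm:prf} both hold. The usual argument \cite{GGM,Val} shows that pseudorandom functions cannot be learned.

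\begin{corollary}
\label{cor:nolearn}
There is a constant $\beta>0$ such that the following holds for all large $n$, with $\tau=2^{-\beta n}$. Let $L$ be a randomized circuit of size at most $1/\tau$, with gates for $\A$, $B_n$ and $f_a$, that outputs an $\A$-circuit computing a predictor $x$. Then, over a uniform $a\in I_n$ and the coins of $L$,
\[
\Pr\left[\norm{x-f_a}_1\le\tfrac12-\tau\right]\le\tau,
\]
where the norm is over the uniform population.
\end{corollary}
\begin{proof}
Given a function $f$, a distinguisher runs $L$ to obtain $x$. It draws $t=\lceil2n/\tau^2\rceil$ uniform test points, and accepts if the average of $\card{x_i-f(i)}$ over them is at most $\frac12-\frac\tau2$. By Hoeffding's inequality, it accepts with probability at least $1-e^{-n}$ whenever $\norm{x-f}_1\le\frac12-\tau$.

Suppose instead that $f$ is uniformly random. Except with probability $t(t+1/\tau)2^{-n}$, the test points are distinct and were not queried by $L$. Their labels are then independent fair coins, so each term has mean $\frac12$. The distinguisher accepts with probability at most $e^{-n}+t(t+1/\tau)2^{-n}$.

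The distinguisher has size $\poly(n/\tau)$, which is at most $2^{n/100}$ if $\beta$ is small. Theorem~\ref{thm:prf} applies to each setting of its coins. So the probability in the statement is at most
\[
2^{-n/100}+2e^{-n}+t(t+1/\tau)2^{-n},
\]
which is at most $\tau$ if $\beta$ is small.
\end{proof}

\begin{proofof}{Theorem~\ref{result:main}(b)}
Take $p^*=f_a$ for $a\in I_n$. By Theorem~\ref{thm:prf}(i), both $S_a$ and its complement belong to $\C_n$, and $\norm{p^*-\one_{S_a}}_1\le n^{-c}$. So $p^*$ satisfies the promise. By Claim~\ref{claim:cal}(ii), every predictor $x$ that is $\frac15$-multicalibrated on $\C_n$ satisfies
\[
\norm{x-f_a}_1\le\tfrac25+2n^{-c}\le\tfrac12-\tau
\]
for large $n$. Random samples can be simulated with queries to $f_a$. By Corollary~\ref{cor:nolearn}, for every learner of size at most $2^{\beta n}$ there is an $a$ on which it succeeds with probability at most $2^{-\beta n}$.
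\end{proofof}

The proof uses calibration only through accuracy in expectation. The lower bound therefore also holds for multiaccuracy, with any constant error below $1/2$. Error $1/2$ is achieved by the constant predictor.

\section{Agnostic learning and natural proofs}
\label{sec:consequences}

\subsection{The separations}

A \emph{natural property} \cite{RR} is a set of truth tables of length $2^\ell$ that has density at least $2^{-O(\ell)}$ and is decided by oracle circuits of size $2^{O(\ell)}$. It is \emph{useful against} size $s$ if it rejects every function that has an oracle circuit of size $s$.

\begin{proofof}{Theorem~\ref{result:consequences}}
(a) A small target circuit and a small sampler for the population together form a small nature. Rounding the predictor of Theorem~\ref{result:main}(a) at $1/2$ gives a hypothesis with error at most $2\eps$.

For the lower bound, each $f_a$ is $n^{-c}$-close to a circuit of size $\kappa n$. Suppose a hypothesis $h:\X_n\to[-1,1]$ has correlation at least $2\tau$ with $2f_a-1$. Then $x=(1+h)/2$ satisfies $\norm{x-f_a}_1\le\frac12-\tau$, and Corollary~\ref{cor:nolearn} applies.

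(b) Use the uniform distribution on $\X_n\setminus B_n$ and the target $F_a$. Labeled examples can be produced by rejection sampling, using gates for $B_n$ and $f_a$. A hypothesis with error at most $1/3$ under this distribution is within $\frac13+n^{-c}$ of $f_a$ under the uniform one. Again Corollary~\ref{cor:nolearn} applies.

(c) Let $s=2^{\beta'\ell}$ for a small constant $\beta'>0$. Given a truth table, run the PAC learner of part (a) on uniform examples, with size bound $s$, error $1/10$, and failure probability $2^{-s^2-1}$. By a union bound, one setting of the coins and example locations works for every circuit of size $s$. Fix this setting.

The property accepts when the hypothesis disagrees with more than a tenth of the table. It is decided in size $2^{O(\ell)}$ and is useful against size $s$. For small $\beta'$, the hypothesis has at most $2^{\ell/2}$ bits. By counting, almost no table is $\frac1{10}$-close to such a hypothesis, so the property has density $1-o(1)$.

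Conversely, take any natural property and let $n=\ell^2$. Apply the property to the restriction of a function on $\X_n$ to $Y_n$. This test has size $2^{O(\sqrt n)}$, and it accepts a random function with probability at least $2^{-O(\sqrt n)}$. By Theorem~\ref{thm:prf}(ii), for large $\ell$ it accepts some $f_a$. By Theorem~\ref{thm:prf}(i), the restriction of $f_a$ to $Y_n$ is $\ell^{-c}$-close to that of $F_a$, which has a circuit of size $O(n)\le\ell^3$.
\end{proofof}

\subsection{Optimality of the parameters}
\label{sec:limits}

The running time in Theorem~\ref{result:main}(b) is optimal up to the constant in the exponent, since $2^n$ queries reveal $p^*$ entirely. The next claim shows that no single oracle can serve for every $c$. In particular, the fraction of exceptions cannot be made negligible.

\begin{claim}
Suppose that the conclusion of Theorem~\ref{result:main}(a) holds relative to some oracle, and fix constants $\alpha,\gamma>0$. Then there are a constant $c'$ and a polynomial-time learner with the following guarantee over the uniform population. If $p^*$ is within $\ell_1$ distance $n^{-c'}$ of a Boolean circuit $p$ of size $\kappa n$, then with probability at least $2/3-o(1)$ the output is $\alpha$-calibrated on every set of density at least $\gamma$.
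\end{claim}
\begin{proof}
The nature with outcomes $p$ has size $O(n)$. It can be learned to error $\alpha^2\gamma/2$ from at most $n^d$ samples, for some constant $d$. Take $c'=d+1$. The samples drawn under $p^*$ and under $p$ are then within total variation distance $1/n$. So with probability at least $2/3-1/n$, the same learner run on $p^*$ returns $x$ with $\norm{x-p^*}_1\le\alpha^2\gamma/2+n^{-c'}$. For large $n$, Claim~\ref{claim:cal}(i) applies.
\end{proof}

A learner for efficient natures thus always tolerates exceptions so rare that it never sees one. By Theorem~\ref{result:main}, this is, up to a polynomial, all the tolerance that a relativizing argument can provide.

\end{document}
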